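# A Short Proof of Truthfulness for Adaptive Multi-stage Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

When one answer determines which question comes next, a respondent may lie to steer the questionnaire. Ling and Manek showed that their *Multiplicative Quadratic Scoring Rule* removes this incentive. Their proof solves for the best follow-up to every lie, partitions the probability simplex accordingly, and tracks the payoff along rays through the partition. We replace these steps with one inequality, obtained by completing a square. It proves the full theorem and shows that a lie costs at least its squared distance from the truth. The same idea handles general transitions and longer questionnaires.

## 1 Introduction

A Strictly Proper Scoring Rule (SPSR) pays for a forecast so that the respondent's true belief is the only report maximizing her expected payment. Summing such payments can fail when her first answer influences the second question, since she may give up some accuracy in exchange for an easier follow-up.

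The main theorem of Ling and Manek [1] says that their Multiplicative Quadratic Scoring Rule (MQSR) elicits both answers truthfully (their Theorem 3, together with their Equation (10)). We give a simpler proof, which relies on no outside result. The model, the rule and the truthfulness theorem are theirs, and theirs is the only earlier proof we know.

### 1.1 Motivation

An example shows where the difficulty lies. A respondent believes $\boldsymbol p=(\frac34,\frac14)$ but reports $\boldsymbol q=(\frac14,\frac34)$. Under the MQSR, the second of the two possible follow-ups contributes $-\frac3{16}m$ to her expected payment, where $m\ge1$ is one plus her expected score on that follow-up. She now wants $m$ to be *small*, so one lie makes another profitable. The proof in [1] keeps track of where such reversals occur.

We instead write

$$-\tfrac3{16}m=\tfrac1{16}m-\tfrac14m=p_2^2\,m-(q_2-p_2)^2\,m .$$

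The first term is at most what she earns from this branch by being honest throughout. The second is a penalty for the initial lie. A further lie can shrink the penalty but cannot remove it, so we never need to know which further lie she tells.

## 2 Problem Formulation

We use the model of [1].

**Questions** The initial question has outcomes $[n]=\{1,\dots,n\}$, and there are $n$ possible follow-ups. The respondent answers the initial question with a distribution $\boldsymbol q$, and the follow-up she receives with a distribution $\boldsymbol r$.

**Transitions** Follow-up $i$ is drawn with probability $\Pr(i|\boldsymbol q)$. She knows this function.

**Beliefs** Her beliefs are $\boldsymbol p$ for the initial question and $\boldsymbol p^{(i)}$ for follow-up $i$. Beliefs and answers may have zero entries.

**Outcomes** After both answers, the outcomes $a\sim\boldsymbol p$ and $a^{(i)}\sim\boldsymbol p^{(i)}$ are revealed, and she receives $S(\boldsymbol q,\boldsymbol r,a,a^{(i)},i)$. As in [1, Equation (6)], the outcomes are independent and expected scores are finite.

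Her expected payment on branch $i$, and the value of the initial answer $\boldsymbol q$, are

$$u_i(\boldsymbol q,\boldsymbol r)=\mathbb E\big[S(\boldsymbol q,\boldsymbol r,a,a^{(i)},i)\big],\qquad V(\boldsymbol q)=\sum_i\Pr(i|\boldsymbol q)\,\sup_{\boldsymbol r}u_i(\boldsymbol q,\boldsymbol r).$$

Branches of probability zero contribute nothing. Using a supremum spares us from assuming that a best follow-up to a lie exists.

**Definition 1. Joint Strictly Proper Scoring Rule (J-SPSR) [1]**
The rule $S$ is a J-SPSR if, for all beliefs:

- **(J1)** $\boldsymbol p$ is the unique maximizer of $V$.
- **(J2)** $\boldsymbol p^{(i)}$ is the unique maximizer of $u_i(\boldsymbol p,\cdot)$ whenever $\Pr(i|\boldsymbol p)>0$.

## 3 The Multiplicative Quadratic Scoring Rule

Let $\Pr(i|\boldsymbol q)=q_i$, and choose any non-negative SPSR $S^{(i)}$ for each follow-up. The MQSR [1, Equation (5)] is

$$S(\boldsymbol q,\boldsymbol r,a,a^{(i)},i)=\big(2\cdot\mathbb 1(a=i)-q_i\big)\big(1+S^{(i)}(\boldsymbol r,a^{(i)})\big).$$

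For this rule, $V$ is the objective in Theorem 3 of [1].

**Theorem 1**
*The MQSR is a J-SPSR. Moreover, for all beliefs and all $\boldsymbol q$,*

$$V(\boldsymbol q)\le V(\boldsymbol p)-\|\boldsymbol q-\boldsymbol p\|_2^2 .$$

*Proof.* Put $m_i(\boldsymbol r)=1+\mathbb E[S^{(i)}(\boldsymbol r,a^{(i)})]$ and $m_i^*=m_i(\boldsymbol p^{(i)})$. Since $S^{(i)}$ is non-negative and strictly proper, $1\le m_i(\boldsymbol r)\le m_i^*$, with equality on the right only at $\boldsymbol r=\boldsymbol p^{(i)}$. By independence,

$$u_i(\boldsymbol q,\boldsymbol r)=(2p_i-q_i)\,m_i(\boldsymbol r).$$

At $\boldsymbol q=\boldsymbol p$ this is $p_i\,m_i(\boldsymbol r)$, which gives (J2) and $V(\boldsymbol p)=\sum_ip_i^2m_i^*$. For arbitrary $\boldsymbol q$ and $\boldsymbol r$,

$$q_i\,u_i(\boldsymbol q,\boldsymbol r)\;=\;p_i^2\,m_i(\boldsymbol r)-(q_i-p_i)^2\,m_i(\boldsymbol r)\;\le\;p_i^2\,m_i^*-(q_i-p_i)^2. \tag{1}$$

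Taking the supremum over $\boldsymbol r$ and summing over $i$ gives the stated bound, and hence (J1). □

**Remark:** Completing the square is the classical way to verify Brier's quadratic score [2, 3]. Ling and Manek, building on Winkler [4], already recognize a weighted quadratic score when the follow-up answers are honest. Our addition is to complete the square with *dishonest* follow-up answers too, and to bound the two occurrences of $m_i(\boldsymbol r)$ separately. A related device appears in the joint scores of Fissler and Ziegel [5] and Frongillo and Kash [6], where one report sets a positive weight on the loss of another.

## 4 A General Framework

The proof of the main theorem is complete. Section 5 of [1] also gives two extensions. It argues the first by another traversal of the simplex and omits the derivation of the second. We prove both by again holding the follow-up answers fixed.

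### 4.1 Other Scores and Other Transitions

Let $g_1,\dots,g_n$ be non-negative differentiable functions on the simplex, with tangent planes

$$T_i(\boldsymbol q,\boldsymbol x)=g_i(\boldsymbol q)+\nabla g_i(\boldsymbol q)\cdot(\boldsymbol x-\boldsymbol q).$$

Allow any transition for which $\Pr(i|\boldsymbol q)=0$ occurs only when $T_i(\boldsymbol q,\cdot)\equiv0$. This includes all strictly positive transitions. Given non-negative SPSRs $S^{(i)}$, and writing $\boldsymbol e_a$ for the $a$-th unit vector, pay

$$S(\boldsymbol q,\boldsymbol r,a,a^{(i)},i)=\frac{T_i(\boldsymbol q,\boldsymbol e_a)}{\Pr(i|\boldsymbol q)}\,S^{(i)}(\boldsymbol r,a^{(i)}). \tag{2}$$

Scoring by tangent planes goes back to McCarthy and Savage (see [7]). Division by the selection probability is used in [1], and earlier in decision markets [8].

For $g_i(\boldsymbol x)=x_i^2H(\boldsymbol x)$, the product rule gives

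$$T_i(\boldsymbol q,\boldsymbol e_a)=q_i\Big[\big(2\cdot\mathbb 1(a=i)-q_i\big)H(\boldsymbol q)+q_i\big(\partial_aH(\boldsymbol q)-\nabla H(\boldsymbol q)\cdot\boldsymbol q\big)\Big],$$

so (2) is then exactly the modulated rule of [1, Equation (11)].

Fix the beliefs, and let $\ell_i$ and $h_i$ be the infimum and the maximum of $\mathbb E[S^{(i)}(\boldsymbol r,a^{(i)})]$ over $\boldsymbol r$.

**Theorem 2**
*Suppose $G_{\boldsymbol w}=\sum_iw_ig_i$ is strictly convex on the simplex whenever each $w_i\in\{\ell_i,h_i\}$. Then rule (2) satisfies (J1). After an honest initial answer, the honest answer to follow-up $i$ is optimal, and uniquely so if $g_i(\boldsymbol p)>0$.*

*Proof.* Since $T_i(\boldsymbol q,\cdot)$ is affine and the outcomes are independent,

$$\Pr(i|\boldsymbol q)\,u_i(\boldsymbol q,\boldsymbol r)=T_i(\boldsymbol q,\boldsymbol p)\;\mathbb E[S^{(i)}(\boldsymbol r,a^{(i)})],$$

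where both sides are zero on branches of probability zero. As $T_i(\boldsymbol p,\boldsymbol p)=g_i(\boldsymbol p)\ge0$, this proves the claim about follow-ups and gives $V(\boldsymbol p)=\sum_ih_ig_i(\boldsymbol p)$.

Now fix $\boldsymbol q\ne\boldsymbol p$. Taking suprema gives $V(\boldsymbol q)=\sum_iw_iT_i(\boldsymbol q,\boldsymbol p)$ for some $w_i\in\{\ell_i,h_i\}$. This is the tangent plane of $G_{\boldsymbol w}$ at $\boldsymbol q$, evaluated at $\boldsymbol p$. By strict convexity,

$$V(\boldsymbol q)<\sum_iw_ig_i(\boldsymbol p)\le\sum_ih_ig_i(\boldsymbol p)=V(\boldsymbol p).\qquad\square$$

**Remark:** Convexity is used only for the vectors $\boldsymbol w$ that actually occur. These are the diagonals of the matrices $J(\boldsymbol q)$ in [1], whose argument uses the same convexity. That argument also takes $p_iH(\boldsymbol p)$ to be positive, which is our condition $g_i(\boldsymbol p)>0$. Appendix A shows that neither condition can simply be dropped.

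**Example 1**
*Take $\beta>1$, $g_i(\boldsymbol x)=x_i^\beta$, $\Pr(i|\boldsymbol q)=q_i$, and follow-up rules $1+S^{(i)}$ with $S^{(i)}\ge0$. All weights are positive, so each $G_{\boldsymbol w}$ is strictly convex. Also, $g_i(\boldsymbol p)>0$ whenever $\Pr(i|\boldsymbol p)>0$. Hence*

$$q_i^{\beta-2}\big(\beta\cdot\mathbb 1(a=i)-(\beta-1)q_i\big)\big(1+S^{(i)}(\boldsymbol r,a^{(i)})\big)$$

*is a J-SPSR built on the power score. The MQSR is the case $\beta=2$.*

### 4.2 Longer Sequences of Questions

Arrange the questions in a finite rooted tree, with independent outcomes that are revealed at the end. Each leaf is scored by an SPSR. At an internal node with answer $\boldsymbol q$ and outcome $a$, child $i$ is drawn with probability $q_i$. Following [1, Section 5.2], the score of that node is

$$\big(2\cdot\mathbb 1(a=i)-q_i\big)(C+S_i),$$

where $S_i$ is the score of child $i$ and the constant $C$ is assumed to make $C+S_i$ always positive. The respondent is paid the score of the root.

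A *plan* assigns an answer to every node. Since a node determines the path leading to it, every deterministic adaptive strategy is described by a plan. Randomized strategies are mixtures of plans.

**Theorem 3**
*A plan maximizes the expected payment if and only if it is honest at every node that honest play reaches with positive probability.*

*Proof.* We induct on the height of the tree. For a leaf, the claim is strict propriety. Otherwise, let $\boldsymbol p$ be the belief and $\boldsymbol q$ the plan's answer at the root. Let $m_i=C+\mathbb E[S_i]$ under the plan, and let $m_i^*$ be the same quantity under complete honesty. By the choice of $C$ and by induction, $0<m_i\le m_i^*$.

By independence the plan earns $\sum_iq_i(2p_i-q_i)m_i$, while honesty earns $\sum_ip_i^2m_i^*$. The shortfall is

$$\sum_ip_i^2\,(m_i^*-m_i)+\sum_i(q_i-p_i)^2\,m_i\;\ge\;0 .$$

It vanishes exactly when $\boldsymbol q=\boldsymbol p$ and $m_i=m_i^*$ for every $i$ with $p_i>0$. The induction hypothesis, applied to those subtrees, finishes the proof. □

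## 5 Discussion

The proof of the main theorem in [1] takes four steps:

1. It solves for the best follow-up answer, with cases according to the sign of $2p_i-q_i$.
2. It partitions the simplex into as many as $2^n$ regions, each with its own quadratic maximized at $\boldsymbol p$.
3. It checks that these quadratics agree where the regions meet.
4. It shows that the payoff decreases along each ray from $\boldsymbol p$, across finitely many changes of region.

Inequality (1) replaces all four. It needs no case analysis, calculus, continuity argument or representation theorem. It also has three further benefits:

1. It is quantitative. Any strategy within $\varepsilon$ of the optimal payment has $\|\boldsymbol q-\boldsymbol p\|_2\le\sqrt\varepsilon$.
2. It covers discontinuous follow-up rules, for which the minima used in [1] need not be attained.
3. It explains why the quadratic score works, a question raised in [1, Section 6]. The function $\sum_ix_i^2$ splits into non-negative pieces, one per branch, and stays strictly convex under every positive reweighting. Each piece has a zero tangent plane where its branch cannot be drawn. Example 1 shows that other scores share these properties.

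### 5.1 Future Work

The MQSR relies on independent outcomes (Appendix A), so correlated questions call for a different rule. We have also not studied how payments grow with depth, another question from [1].

## 6 Conclusion

On each branch, the MQSR pays in expectation at most the honest reward, less a squared penalty for the initial lie. Adding over branches proves the theorem of Ling and Manek. The same comparison proves its extensions to other scores, other transitions and deeper questionnaires.

## References

[1] Chun Kai Ling and Gaurav Manek. Scoring rules for adaptive multi-stage questions. Final project report, CMU 10709 "Fundamentals of Learning from the Crowd", Fall 2017.

[2] Glenn W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

[3] Reinhard Selten. Axiomatic characterization of the quadratic scoring rule. *Experimental Economics*, 1(1), 1998.

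[4] Robert L. Winkler. Evaluating probabilities: Asymmetric scoring rules. *Management Science*, 40(11):1395–1405, 1994.

[5] Tobias Fissler and Johanna F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44(4):1680–1707, 2016.

[6] Rafael Frongillo and Ian A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108(4):857–879, 2021. arXiv:1506.07212.

[7] Tilmann Gneiting and Adrian E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

[8] Yiling Chen, Ian A. Kash, Michael Ruberry, and Victor Shnayder. Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2(2), Article 6, 2014.

## A Appendix: The Role of the Hypotheses

We have stated three conditions that [1] uses without fully spelling them out. The following examples show why they are there. No proof above depends on them.

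**Independence** In the MQSR, take $n=2$, $\boldsymbol p=\boldsymbol p^{(1)}=(\frac12,\frac12)$ and $S^{(1)}(\boldsymbol r,b)=1-(1-r_b)^2$, but let $a^{(1)}=a$. Then

$$u_1(\boldsymbol p,\boldsymbol r)=\tfrac34\big(1+S^{(1)}(\boldsymbol r,1)\big)-\tfrac14\big(1+S^{(1)}(\boldsymbol r,2)\big).$$

This is uniquely maximized at $\boldsymbol r=(1,0)$, so (J2) fails.

**Positivity in Theorem 2** If $g_i(\boldsymbol p)=0$ while $\Pr(i|\boldsymbol p)>0$, then $u_i(\boldsymbol p,\cdot)\equiv0$ and all follow-up answers tie. This happens for the modulated rule of [1] whenever $p_i=0$. For strictly positive transitions, replacing each $g_i$ by $g_i+1$ restores (J2) for all beliefs without affecting convexity.

**Convexity in Theorem 2** Strict convexity for just one weight vector is not enough. Take $n=2$, $\boldsymbol x=(t,1-t)$ and $g_i(\boldsymbol x)=x_i^2H(\boldsymbol x)$ with $H(\boldsymbol x)=1+x_1$. Then

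$$\frac{d^2}{dt^2}G_{\boldsymbol w}=w_1(2+6t)-w_2(2-6t),$$

so $G_{(1,1)}$ is strictly convex. Now rescale and shift two quadratic scores so that $S^{(1)}$ takes values in $[1,2]$ and $S^{(2)}$ in $[6,7]$. Then $h_2\ge3h_1$, so $G_{\boldsymbol h}$ is strictly concave for $0<t<\frac16$. For distinct $\boldsymbol p,\boldsymbol q$ in this range, reporting $\boldsymbol q$ and then answering honestly earns $\sum_ih_iT_i(\boldsymbol q,\boldsymbol p)>G_{\boldsymbol h}(\boldsymbol p)=V(\boldsymbol p)$, so (J1) fails.
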